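# A separation argument for the convergence of decision rules in multi-stage robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vayanos, Kuhn and Rustem showed that the optimal value of a strictly feasible convex multi-stage robust optimization problem can be approached by finite linear combinations of basis functions, provided that these functions span a dense subspace of the continuous functions. Their proof smooths a measurable decision rule and depends on the geometry of the uncertainty set. We give a short proof that involves no smoothing. If the approximation failed, a separating hyperplane would supply a measure under which it fails on average, and this is incompatible with dominated convergence. For continuous problem data and bounded Borel decision rules, the argument applies to every compact uncertainty set. We also give a short proof that constraint sampling converges almost surely when the restricted problem is feasible and the feasible rules are uniformly bounded.

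**Keywords** multi-stage robust optimization, decision rules, separation theorem, constraint sampling.

## 1 Introduction

In a multi-stage robust optimization problem, each decision is a function of the data observed so far, and the constraints must hold in every scenario. A standard way to obtain a finite-dimensional model is to prescribe the form of these functions, for example by requiring them to be affine (Ben-Tal et al. [2004]). One then needs to know whether the resulting loss of optimality disappears as the prescribed class grows.

Vayanos et al. [2012, Theorem 2] proved that it does for strictly feasible convex problems with continuous data, uniformly bounded feasible rules and a dense family of basis functions. (Numbered references to their paper follow the preprint of November 25, 2010.) They convolve a near-optimal measurable rule with a mollifier and normalize the result. A first lemma uses the convexity and full dimension of the uncertainty set to show that the normalizing factor is positive. A second shows that the smoothed rule is continuous and, because the set is a product over the stages, non-anticipative. Cost and constraint slack are then tracked through five successive rules. We know of no other proof of this theorem. Related convergence results concern sampled subproblems on product sets (Maggioni et al. [2025]) and piecewise constant rules for problems with at most two stages (Rezaei et al. [2026]). For stochastic programs, continuous and measurable rules were compared by Rockafellar and Wets [1974].

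The purpose of this paper is to remove the smoothing construction. Convexity allows us to replace the worst case by an average with respect to a single measure. Under a fixed measure, each stage can be approximated separately as a function of its own history. Non-anticipativity is then automatic, and the shape of the uncertainty set plays no part.

The ingredients of this argument are known from other settings. The closest precedent is due to Beiglböck et al. [2013], whose minimax duality for model-independent hedging shows that continuous trading strategies achieve the same value as measurable ones. Cybenko [1989] combined the Hahn–Banach theorem, the Riesz theorem and bounded convergence to prove a density result. Replacing measurable policies by continuous ones under a fixed distribution, by means of Lusin's theorem, is a familiar device in game and team theory, see e.g. Hogeboom-Burr and Yüksel [2021]. In multi-stage robust optimization, auxiliary distributions have been used to compute lower bounds, see Daryalal et al. [2023] and the references therein.

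Our contributions are the following.

1. We prove the decision rule theorem by one separation step and one passage to the limit, using only textbook facts of real analysis. The uncertainty set must be compact, but it need not be convex, full-dimensional or a product.

2. We prove the companion theorem on constraint sampling (Vayanos et al. [2012, Theorem 3]) by intersecting nested compact sets. This replaces five lemmas, which involve epi-convergence and the linear independence of basis functions on samples.

Section 2 states the problem, Section 3 describes its two approximations, and Section 4 proves that they converge. Appendix A, which is not needed elsewhere, shows how the textbook facts can in turn be avoided at the price of an induction.

**Notation** The uncertainty set $\Xi\subseteq\mathbb R^k$ is non-empty and compact throughout. A scenario $\xi=(\xi_1,\dots,\xi_T)\in\Xi$ has histories $\xi^t:=(\xi_1,\dots,\xi_t)\in\mathbb R^{k^t}$, which range over the compact sets $\Xi^t:=\{\xi^t:\xi\in\Xi\}$. For a compact set $S$, we write $\mathcal C(S)$ for the space of real continuous functions on $S$ with the supremum norm. The Euclidean norm is $|\cdot|$. Inequalities between functions on $\Xi$, strict or not, are meant at every point.

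## 2 Problem description

A *decision rule* is a map $x=(x_1,\dots,x_T):\Xi\to\mathbb R^n$ whose block $x_t$, with values in $\mathbb R^{n_t}$, is a bounded Borel function of the history $\xi^t\in\Xi^t$. Let $\mathcal N$ be the linear space of all decision rules. Given functions $f_0,\dots,f_I:\mathbb R^n\times\Xi\to\mathbb R$, we study the problem

$$
\begin{aligned}
\inf_{x\in\mathcal N}\quad & J(x):=\sup_{\xi\in\Xi} f_0(x(\xi),\xi)\\
\text{s.t.}\quad & f_i(x(\xi),\xi)\le 0\qquad\forall\xi\in\Xi,\ i=1,\dots,I.
\end{aligned}
\tag{$\mathcal R$}
$$

Its optimal value is denoted by $\inf\mathcal R$, and likewise for the other problems below.

**Remark 1 (Bounded rules)** *Vayanos et al. admit essentially bounded rules, but they assume that every feasible rule is bounded on all of $\Xi$, see (A3) below. Under their hypotheses, the two formulations therefore have the same feasible rules on $\Xi$.*

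## 3 Approximation scheme

### 3.1 Decision rule approximation

For each stage $t$, fix basis functions $b_{t,1},b_{t,2},\ldots\in\mathcal C(\Xi^t)$. A complexity parameter $d\in\mathbb N_0$ determines the number $s_d(k^t)$ of basis functions available at that stage. We use two conditions.

**(B1)** For each $t$, the functions $b_{t,m}$, $m\in\mathbb N$, span a dense subspace of $\mathcal C(\Xi^t)$.

**(B2)** For each $t$, we have $s_d(k^t)\to\infty$ as $d\to\infty$.

Condition (B1) is condition (C1) of Vayanos et al. Condition (B2) says that every basis function is eventually available. It is implicit in their proof and holds in all their examples.

Let $\mathcal L\subseteq\mathcal N$ be the linear space of rules $y$ such that, for each $t$, every coordinate of $y_t$ is a finite linear combination of the functions $b_{t,m}(\xi^t)$. Let $\mathcal L_d$ be the finite-dimensional subspace obtained by allowing only $m\le s_d(k^t)$. Replacing $\mathcal N$ by $\mathcal L_d$ in $\mathcal R$ defines the restricted problem $\mathcal{RB}_d$.

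### 3.2 Constraint sampling approximation

Given samples $\xi^{(1)},\xi^{(2)},\ldots\in\Xi$, problem $\mathcal{RB}_d$ is relaxed to

$$
\begin{aligned}
\inf_{y\in\mathcal L_d}\quad & J_N(y):=\max_{l\le N} f_0(y(\xi^{(l)}),\xi^{(l)})\\
\text{s.t.}\quad & f_i(y(\xi^{(l)}),\xi^{(l)})\le 0\qquad l=1,\dots,N,\ i=1,\dots,I.
\end{aligned}
\tag{$\mathcal{SB}_{d,N}$}
$$

## 4 Convergence analysis

Each theorem below uses some of the following assumptions.

**(A1)** There are $\bar x\in\mathcal N$ and $\delta>0$ such that $f_i(\bar x(\xi),\xi)\le-\delta$ for all $\xi\in\Xi$ and $i=1,\dots,I$.

**(A2)** Each of $f_0,\dots,f_I$ is jointly continuous, and convex in its first argument.

**(A3)** For some constant $R\ge 0$, every rule $x$ feasible in $\mathcal R$ satisfies $\sup_{\xi\in\Xi}|x(\xi)|\le R$.

**(A4)** The samples are drawn independently from a distribution with support $\Xi$.

These are the first four assumptions of Vayanos et al. Their fifth requires $\Xi$ to be compact, convex, full-dimensional and a product over the stages. We retain only compactness.

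### 4.1 Convergence of the decision rule approximation

Besides dominated convergence, we use three standard facts. Here $S$ is a compact subset of a Euclidean space.

* *Separation* (Rudin [1991, Theorem 3.4(a)]). If a non-empty open convex subset $K$ of a real normed space does not contain $0$, then some continuous linear functional is strictly positive on $K$.
* *Riesz representation* (Rudin [1987, Theorem 2.14]). A linear functional on $\mathcal C(S)$ that is non-negative on non-negative functions is integration against a finite non-negative Borel measure.
* *Lusin approximation* (Rudin [1987, Theorem 2.24 and its corollary]). Given a finite Borel measure on $S$, every bounded Borel function on $S$ is the almost everywhere limit of a uniformly bounded sequence in $\mathcal C(S)$.

**Theorem 1 (Decision rule convergence)** *Let $\Xi$ be compact, and assume (A1), (A2), (B1) and (B2). Then $\inf\mathcal{RB}_d\to\inf\mathcal R$ as $d\to\infty$.*

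**Proof** Since $\mathcal L_d\subseteq\mathcal N$, we have $\inf\mathcal{RB}_d\ge\inf\mathcal R$. Moreover, $\inf\mathcal R\le J(\bar x)<\infty$. Fix a real number $\theta>\inf\mathcal R$, and for $y\in\mathcal N$ put

$$
G_y(\xi):=\max\big\{f_0(y(\xi),\xi)-\theta,\ f_1(y(\xi),\xi),\ \dots,\ f_I(y(\xi),\xi)\big\}.
$$

This expression is convex in $y$, and it is continuous in $\xi$ when $y\in\mathcal L$. It suffices to find $y\in\mathcal L$ with $G_y<0$. Indeed, by (B2) such a rule lies in $\mathcal L_d$ for all large $d$, and then $\inf\mathcal{RB}_d\le\theta$.

The larger space $\mathcal N$ does contain a rule $x$ with $G_x<0$. To see this, take a feasible $x'$ with $J(x')<\theta$ and set $x:=(1-\lambda)x'+\lambda\bar x$. For small $\lambda>0$, convexity gives $J(x)<\theta$ and bounds all constraint values by $-\lambda\delta$.

Now consider the non-empty set

$$
K:=\{h\in\mathcal C(\Xi):\ h>G_y\text{ for some }y\in\mathcal L\}.
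$$

It is open because $\Xi$ is compact, and convex because $y\mapsto G_y$ is convex. We must show that $0\in K$.

Suppose not. Then some linear functional $\Lambda$ is strictly positive on $K$. If $h\in K$ and $p\ge0$ is continuous, then $h+cp\in K$ for all $c>0$, which forces $\Lambda(p)\ge0$. Hence $\Lambda$ is integration against a finite non-negative Borel measure $\mu\neq0$ on $\Xi$. Taking $h=G_y+\epsilon$ and letting $\epsilon\downarrow0$, we obtain

$$
\int_\Xi G_y\,\mathrm d\mu\ \ge\ 0\qquad\forall y\in\mathcal L.
\tag{4.1}
$$

For each $t$, apply Lusin approximation to the coordinates of $x_t$, viewed as functions on $\Xi^t$, using the image of $\mu$ under $\xi\mapsto\xi^t$. By (B1), we can move the $m$-th approximant into the span of the stage-$t$ basis functions while changing it by at most $1/m$ in the supremum norm. This gives a uniformly bounded sequence $y^m\in\mathcal L$ that converges to $x$ $\mu$-almost everywhere. The $f_i$ are continuous, and thus bounded on compact sets, so (4.1) and dominated convergence yield

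$$
0\ \le\ \lim_{m\to\infty}\int_\Xi G_{y^m}\,\mathrm d\mu\ =\ \int_\Xi G_x\,\mathrm d\mu\ <\ 0.
$$

The last inequality holds because $G_x<0$ everywhere and $\mu\ne0$. This contradiction shows that $0\in K$. □

**Remark 2 (Role of the measure $\mu$)** *Lusin approximation gives no worst-case guarantee, and each $y^m$ may violate the constraints substantially. The proof never needs these rules to be feasible, because separation has already reduced the question to the integral inequality (4.1). The measure $\mu$ is unrelated to the sampling distribution. Like the original argument, the proof gives no rate of convergence.*

**Remark 3 (Other information structures)** *The proof does not use that the histories are nested. It applies unchanged if $\xi^t$ is replaced, in the definitions of both the rules and the basis functions, by any continuous vector-valued observation of $\xi$. For instance, with dense bases, rules of limited memory approach the best value attainable by bounded Borel rules with the same memory.*

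### 4.2 Convergence of the sampling approximation

We now fix $d$ such that $\mathcal{RB}_d$ is feasible, as do Vayanos et al. Under the hypotheses of Theorem 1, every sufficiently large $d$ qualifies.

**Theorem 2 (Sampling convergence)** *Let $\Xi$ be compact, assume (A2)–(A4), and let $\mathcal{RB}_d$ be feasible. Then, almost surely, $\inf\mathcal{SB}_{d,N}\to\inf\mathcal{RB}_d$ as $N\to\infty$.*

**Proof** An open ball that meets $\Xi$ has positive probability, so it almost surely contains a sample. Applying this to the countably many such balls with rational center and radius, we see that the samples are almost surely dense in $\Xi$. Fix a dense realization.

Equip the finite-dimensional space $\mathcal L_d$ with the norm $\|y\|:=\max_{\xi\in\Xi}|y(\xi)|$. The feasible sets $F_N$ of $\mathcal{SB}_{d,N}$ are closed, convex and decreasing in $N$. By density and continuity, their intersection is the feasible set $F$ of $\mathcal{RB}_d$. This set is non-empty and, by (A3), lies in the ball of radius $R$.

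The compact sets $\{y\in F_N:\|y\|=R+1\}$ are nested and have empty intersection, so they are empty from some index $N_0$ on. For $N\ge N_0$, the convex set $F_N$ thus contains a point of norm at most $R$ and no point of norm $R+1$. It is therefore bounded, and hence compact.

Let $\theta<\inf\mathcal{RB}_d$. The sets $\{y\in F_N:J_N(y)\le\theta\}$, $N\ge N_0$, are compact and nested. A common element would belong to $F$ and, by density, satisfy $J(y)\le\theta$, which is impossible. These sets are therefore eventually empty, and so

$$
\theta\ \le\ \inf\mathcal{SB}_{d,N}\ \le\ \inf\mathcal{RB}_d
$$

for all large $N$. Letting $\theta\uparrow\inf\mathcal{RB}_d$ completes the proof. □

## Appendix

## A A variant without measure theory

In the proof of Theorem 1, the three cited facts serve only to pass from a rule $x\in\mathcal N$ with $G_x<0$ to a rule $y\in\mathcal L$ with $G_y<0$. This step can also be carried out with finite sums. We use, at each stage, the partition of unity technique familiar from continuous selection theory (Michael [1956]).

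Call a rule *continuous* if its block $t$ is a continuous function on $\Xi^t$ for each $t$. For $z\in\Xi$, put $S_t(z):=\{\xi\in\Xi:\xi^t=z^t\}$ and $S_0(z):=\Xi$. We prove the following claim for $t=T,T-1,\dots,0$.

> For every $z\in\Xi$, there is a continuous rule $y$ with $y_s\equiv x_s(z)$ for all $s\le t$ and $G_y<0$ on $S_t(z)$.

For $t=T$, take the constant rule $y\equiv x(z)$. Suppose that the claim holds for some $t\ge1$. Fix $z$, put $S:=S_{t-1}(z)$, and let $y^a$ be the rule that the claim provides for $a\in S$. The compact set $\{\xi^t:\xi\in\Xi,\ G_{y^a}(\xi)\ge0\}$ does not contain $a^t$. Hence, for some $r_a>0$, we have $G_{y^a}<0$ wherever the weight

$$
w_a(\xi):=\max\{0,\ r_a-|\xi^t-a^t|\}
$$

is positive. As $S$ is compact, there are a finite set $A\subseteq S$ and $c>0$ with $W:=\sum_{a\in A}w_a\ge c$ on $S$. Define

$$
y_s:\equiv x_s(z)\quad(s<t),\qquad\quad y_s:=\frac{\sum_{a\in A}w_a\,y^a_s}{\max\{W,c\}}\quad(s\ge t).
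$$

The weights depend only on $\xi^t$, so $y$ is a continuous rule. For $s<t$ and $a\in A$, we have $y_s^a\equiv x_s(a)=x_s(z)$. Thus $y=\sum_{a\in A}(w_a/W)\,y^a$ on $S$, and convexity gives $G_y<0$ on $S$. This proves the claim for $t-1$.

At $t=0$, we obtain a continuous rule $y$ with $\max_\Xi G_y<0$. By (B1), it is a uniform limit of rules $y^m\in\mathcal L$. Since the $f_i$ are uniformly continuous on compact sets, $G_{y^m}\to G_y$ uniformly, and so $G_{y^m}<0$ for large $m$. □
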